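\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of Light's Jensen-type inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
\begin{quote}
\citet{light2020} proved that every $(p,a,b)$-convex function $f$ satisfies $\E f(X)\geq f(a+\Vert X-a\Vert_{p+1})$, and that $f(x)/(x-a)^{p+1}$ is increasing when $f(a)=0$. We prove both statements in a few lines, under the original hypotheses. By Taylor's formula, $f(x)-f(a)$ is $(x-a)^p$ times a convex function that vanishes at $a$. A supporting line of this function gives the inequality, and its chords give the monotonicity. The proof needs no induction, no smoothing and no differential inequality.
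\end{quote}

\noindent{\small Keywords: Jensen's inequality, $(p,a,b)$-convex functions, Taylor's formula, supporting lines.}

\section{Introduction}

Let $\varphi$ be a continuous convex function on $[0,b]$ with $\varphi(0)=0$. Its antiderivative $\int_0^x\varphi(t)\,dt=x\int_0^1\varphi(tx)\,dt$ is $x$ times a convex function. In the same way, integrating $p$ times from $0$ produces a function $f(x)=x^pu(x)$ with $u$ convex and $u(0)=0$. Now let $X$ be a random variable on $[0,b]$, and suppose that the line $cx-d$ supports $u$ at $m=\Vert X\Vert_{p+1}$. Then $d\geq0$ and $\E X^p\leq m^p$, so
\[
\E f(X)\geq c\,\E X^{p+1}-d\,\E X^p\geq cm^{p+1}-dm^p=f(m).
\]
This is the main inequality of \citet{light2020}, who applies it to risk aversion, Poisson approximation, moment generating functions and several other problems. The purpose of this note is to prove both parts of his Theorem 1 in this way.

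The original proof shows that $y\mapsto f(y^{1/(p+1)})$ is convex. It approximates $f$ by smoother functions, differentiates twice to reduce the claim to $xf''(x)\geq pf'(x)$, and proves this inequality by a descending induction on the derivatives of $xf''(x)-pf'(x)$. Jensen's inequality then gives the first part of the theorem, and a further computation with derivatives gives the second. The same substitution appears in the later work of \citet{lightperlroth}, where a Jensen-type inequality for a reflected class of smoother functions is deduced from a characterization of bounded stochastic dominance. One could shorten this route by repeated use of the monotone form of l'Hospital's rule (see \citealp{pinelis}), but the induction and the substitution would remain. The proof given here uses neither. Besides Taylor's formula, it needs only the chords and supporting lines of a convex function and the inequality $\Vert X\Vert_p\leq\Vert X\Vert_{p+1}$.

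The ingredients are known separately. The convexity of $u$, which is a divided difference of $f$, belongs to the classical theory of higher-order convexity (see \citealp{popoviciu}). \citet{aps} refine Jensen's inequality for products of a power and a convex function, which they call $\gamma$-quasiconvex, and \citet{ap} estimate the Jensen gap for functions with a Taylor expansion. \citet{merhav} bounds the expectation of a product by replacing its convex factor with a tangent line. For $p=1$, monotonicity of the normalized Taylor remainder is used by \citet{liaoberg}. Our contribution is the observation that the factorization, with the line taken at $\Vert X\Vert_{p+1}$, proves Light's theorem directly.

Section 2 contains the factorization and the statement of the theorem. Section 3 gives two short applications and Section 4 is a summary. The complete proof of the theorem consists of Lemma \ref{lem:factor} and the first proof in the Appendix.

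\section{Inequalities for $(p,a,b)$-convex functions}

A random variable on $[a,b]$ is one that lies in $[a,b]$ almost surely, and $\Vert X\Vert_q=(\E|X|^q)^{1/q}$. Derivatives at endpoints are one-sided, and ``increasing'' means nondecreasing.

Fix an integer $p\geq1$ and real numbers $a<b$. Following \citet{light2020}, we call $f\in C^p([a,b])$ a \emph{$(p,a,b)$-convex function} if
\[
f^{(p)}\text{ is convex and increasing,}\qquad f^{(1)}(a)=\dots=f^{(p)}(a)=0.
\]
We use these functions only through the following factorization.

\begin{lemma}\label{lem:factor}
If $f$ is $(p,a,b)$-convex, then $f(a+x)=f(a)+x^pu(x)$ on $[0,b-a]$, where $u$ is convex and $u(0)=0$.
\end{lemma}

\begin{proof}
The derivatives of orders $1,\dots,p-1$ vanish at $a$, so Taylor's formula with integral remainder gives the identity with
\[
u(x)=\int_0^1\frac{(1-t)^{p-1}}{(p-1)!}\,f^{(p)}(a+tx)\,dt .
\]
For each $t$ the integrand is convex in $x$ and vanishes at $x=0$. Hence the same is true of $u$.
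\end{proof}

We can now state Theorem 1 of \citet{light2020}. It is proved in the Appendix, as are the two results that follow it.

\begin{theorem}\label{thm:main}
Let $p\geq1$ be an integer, let $a<b$, and let $f$ be $(p,a,b)$-convex.

(i) Every random variable $X$ on $[a,b]$ satisfies
\begin{equation}\label{eq:main}
\E f(X)\geq f\left(a+\Vert X-a\Vert_{p+1}\right).
\end{equation}

(ii) If $f(a)=0$, then $g(x)=f(x)/(x-a)^{p+1}$ is increasing on $(a,b)$.
\end{theorem}

\begin{remark}
(i) The proof does not use the assumption that $f^{(p)}$ is increasing.

(ii) The proof also applies on $[a,\infty)$, without truncation, whenever $X\in L^{p+1}$. It bounds $f(X)$ from below by an integrable random variable, so $\E f(X)$ is well defined in $(-\infty,\infty]$.

(iii) For random variables with two values, (\ref{eq:main}) says that $y\mapsto f(a+y^{1/(p+1)})$ is convex. Thus the intermediate result of the original proof is recovered as well.
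\end{remark}

Part (ii) gives the upper bound in Corollary 1 of \citet{light2020}.

\begin{corollary}\label{cor:upper}
Let $f$ be $(p,a,b)$-convex, let $X$ be a random variable on $[a,b]$, and put $\theta=\E(X-a)^{p+1}/(b-a)^{p+1}$. Then $\E f(X)\leq(1-\theta)f(a)+\theta f(b)$.
\end{corollary}

When the $p$th moment is also known, Lemma \ref{lem:factor} improves (\ref{eq:main}). The first inequality below is the weighted Jensen inequality for the factor $u$, a bound of the kind studied by \citet{merhav}.

\begin{proposition}\label{prop:two}
Let $f$ be $(p,a,b)$-convex and let $X$ be a random variable on $[a,b]$ with $\mathbb{P}(X>a)>0$. Put $\mu_k=\E(X-a)^k$, $r=\mu_{p+1}/\mu_p$ and $w=\mu_p/r^p$. Then
\begin{equation}\label{eq:two}
\E f(X)\geq(1-w)f(a)+wf(a+r)\geq f\left(a+\Vert X-a\Vert_{p+1}\right).
\end{equation}
The first bound is attained by a random variable on $[a,b]$ with the same $\mu_p$ and $\mu_{p+1}$.
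\end{proposition}

\section{Applications}

\subsection{The moment generating function}

Let $X$ be a random variable on $[0,b]$ with $\mathbb{P}(X>0)>0$, and let $s\geq0$. The function $R(x)=e^{sx}-\sum_{j=0}^p(sx)^j/j!$ is $(p,0,b)$-convex, since its first $p$ derivatives vanish at $0$ and $R^{(p)}(x)=s^p(e^{sx}-1)$. Proposition \ref{prop:two} gives
\[
\E e^{sX}-\sum_{j=0}^p\frac{s^j\,\E X^j}{j!}\geq wR(r)\geq R\left(\Vert X\Vert_{p+1}\right).
\]
The outer inequality is the bound in Corollary 2 of \citet{light2020}, with $p+1$ in place of $p$. For $p=1$ the first inequality is the known bound $\E e^{sX}\geq1-w+we^{sr}$ (see, for example, \citealp{timpanaro}).

\subsection{Hermite--Hadamard inequalities}

Let $f$ be $(p,a,b)$-convex and let $X$ be uniform on $[a,b]$. Then $\mu_k=(b-a)^k/(k+1)$, so $w=(p+2)^p/(p+1)^{p+1}$. Proposition \ref{prop:two} and Corollary \ref{cor:upper} give
\[
(1-w)f(a)+wf\left(\frac{a+(p+1)b}{p+2}\right)\leq\frac1{b-a}\int_a^bf(x)\,dx\leq\frac{(p+1)f(a)+f(b)}{p+2}.
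\]
After the same shift of index, the upper bound is that of Theorem 6 in \citet{light2020}. By (\ref{eq:two}), the lower bound is at least as large as the one given there. For $p=1$ it is the classical two-point Radau quadrature rule.

\section{Summary}

Up to an additive constant, a $(p,a,b)$-convex function is $(x-a)^p$ times a convex function that vanishes at $a$. The two parts of Light's theorem follow from two basic properties of that convex function: it lies above its supporting lines, and the slopes of its chords increase.

\section{Appendix}

Replacing $f$ by $f(a+\cdot)-f(a)$, $X$ by $X-a$ and $b$ by $b-a$, we may assume in all three proofs that $a=0$ and $f(0)=0$. By Lemma \ref{lem:factor}, $f(x)=x^pu(x)$ with $u$ convex and $u(0)=0$.

\medskip

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $m=\Vert X\Vert_{p+1}$. If $m=0$ or $m=b$, then $X=m$ almost surely and (\ref{eq:main}) is an equality. Otherwise $u$ has a supporting line at $m$: there are $c,d$ such that $u(x)\geq cx-d$ on $[0,b]$, with equality at $x=m$. Taking $x=0$ shows that $d\geq0$. Since $\Vert X\Vert_p\leq m$,
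\[
\E f(X)=\E\left[X^pu(X)\right]\geq c\,\E X^{p+1}-d\,\E X^p\geq cm^{p+1}-dm^p=m^pu(m)=f(m).
\]

(ii) The quotient $g(x)=(u(x)-u(0))/x$ is the slope of the chord of the convex function $u$ over $[0,x]$, so it is increasing.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
By part (ii) and the continuity of $f$, we have $f(x)\leq(x/b)^{p+1}f(b)$ on $[0,b]$. Substitute $X$ for $x$ and take expectations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Under the probability measure $X^p\,d\mathbb{P}/\mu_p$, the mean of $X$ is $r\in(0,b]$. Jensen's inequality for $u$ under this measure gives $\E f(X)\geq\mu_pu(r)=wf(r)$.

Next, $w=\mu_p^{p+1}/\mu_{p+1}^p\leq1$ because $\Vert X\Vert_p\leq\Vert X\Vert_{p+1}$. Let $Y$ equal $r$ with probability $w$ and $0$ otherwise. Then $\E Y^p=\mu_p$, $\E Y^{p+1}=\mu_{p+1}$ and $\E f(Y)=wf(r)$. So $Y$ attains the first bound, and Theorem \ref{thm:main} applied to $Y$ gives the second.
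\end{proof}

\begin{thebibliography}{9}

\bibitem[Abramovich and Persson(2016)]{ap}
\textsc{Abramovich, S. and L.-E. Persson} (2016): ``Some new estimates of the `Jensen gap','' \emph{Journal of Inequalities and Applications}, 2016, 39.

\bibitem[Abramovich et al.(2014)]{aps}
\textsc{Abramovich, S., L.-E. Persson, and N. Samko} (2014): ``Some new scales of refined Jensen and Hardy type inequalities,'' \emph{Mathematical Inequalities and Applications}, 17, 1105--1114.

\bibitem[Liao and Berg(2017)]{liaoberg}
\textsc{Liao, J. G. and A. Berg} (2017): ``Sharpening Jensen's inequality,'' arXiv:1707.08644.

\bibitem[Light(2020)]{light2020}
\textsc{Light, B.} (2020): ``New Jensen-type inequalities and their applications,'' arXiv:2007.09258.

\bibitem[Light and Perlroth(2026)]{lightperlroth}
\textsc{Light, B. and A. Perlroth} (2026): ``A characterization of the $n$-th degree bounded stochastic dominance,'' arXiv:2212.07474, version of May 2026.

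\bibitem[Merhav(2023)]{merhav}
\textsc{Merhav, N.} (2023): ``Some families of Jensen-like inequalities with application to information theory,'' arXiv:2304.03063.

\bibitem[Pinelis(2006)]{pinelis}
\textsc{Pinelis, I.} (2006): ``On l'Hospital-type rules for monotonicity,'' \emph{Journal of Inequalities in Pure and Applied Mathematics}, 7(2), Article 40.

\bibitem[Popoviciu(1944)]{popoviciu}
\textsc{Popoviciu, T.} (1944): \emph{Les fonctions convexes}, Paris: Hermann.

\bibitem[Timpanaro(2021)]{timpanaro}
\textsc{Timpanaro, A. M.} (2021): ``A convex analysis approach to tight expectation inequalities,'' arXiv:2102.12352.

\end{thebibliography}

\end{document}
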